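# OBSERVATION COST OF NONEQUILIBRIUM FROM WEIGHTED PAIR LAWS: A SHORT PROOF OF PETKOV'S MATCHED EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petkov determined the exponential cost of distinguishing an explicit nonnormal four-state chain from all finite hidden detailed-balance models, using snapshots at least $\tau$ apart. The exponent is $2\gamma$, where $\gamma$ is a relaxation rate of a birth–death comparator. His result covers generators that share with their adjoint a real eigenvector with distinct entries, provided the remaining nonconstant modes decay at rates above $\gamma$. We give a short, self-contained proof under these hypotheses. It shows that the target's pair laws lie at distance at least a constant times $e^{-\gamma\tau}$ from a convex cone of weighted equilibrium pair laws. A plain comparison of pair frequencies is then a valid test. The argument also improves the upper bound from $C_{\alpha,\varepsilon}e^{(2\gamma+\varepsilon)\tau}$ to $Ce^{2\gamma\tau}\log(1/\alpha)$ for large $\tau$. For error levels $\alpha\le1/4$, this matches the lower bound up to a constant.

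**Mathematics Subject Classification (2020).** Primary 62M02; Secondary 60J27, 82C05.
**Keywords.** detailed balance; nonnormal generators; hidden Markov models; hypothesis testing; convex separation.

## 1. Introduction

How can one trajectory exclude every equilibrium explanation, including those that mix arbitrarily slowly? Aznagulov [1] posed this problem for snapshots separated by at least $\tau$. For irreversible normal generators he found the order of the least expected record length $N^*$. Petkov [8, Theorems 7.1 and 10.1] then proved $\tau^{-1}\log N^*\to2\gamma$ for a nonnormal generator $Q_4$ and for a class containing it.

The hard half of Petkov's theorem is the upper bound. His proof builds scores with nonpositive stationary mean under every null. It then turns this mean inequality into concentration by smoothing a Perron vector, changing the generator, computing a path relative entropy and applying Pinsker's inequality.

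This note avoids both constructions. We allow an arbitrary nonnegative weight on the hidden states from the outset, and we include zero among the sampling lags. The steps are as follows.

(1) The weighted equilibrium pair laws at three lags form a convex cone, which stays at distance at least a constant times $e^{-\gamma\tau}$ from the slow part of the target (Lemma 5.1).

(2) Under every null, the empirical pair laws are unlikely to fall near a given symmetric point far from this cone (Lemma 6.1). The proof is a single Rayleigh-quotient estimate.

(3) Under assumption (1) below and the condition $\gamma<\beta$, both of which $Q_4$ satisfies, $N^*$ has order $e^{2\gamma\tau}$ at each fixed error level (Theorem 7.1).

**Scope.** Theorem 7.1 contains Theorems 7.1 and 10.1 of [8]. The comparator, its certificate and the lower-bound method come from [1, 8] and are proved again here. We do not treat the path families of [8], and we do not determine the exponent for irreversible generators with $\gamma\ge\beta$.

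## 2. Setting

Let $Q$ be an irreducible row generator on $\{1,\dots,n\}$, $n\ge3$, started from its stationary law $\pi$. Write $\langle\cdot,\cdot\rangle_\pi$ for the inner product of $L^2(\pi)$, $Q^\sharp$ for the adjoint of $Q$ there, $D_\pi=\operatorname{diag}(\pi)$ and $\pi_{\min}=\min_i\pi_i$. Products of functions are pointwise.

**Definition 2.1** (Procedures and nulls [1, 8])**.** A *procedure* takes snapshots at least $\tau$ apart. It chooses its gaps, when to stop and whether to reject equilibrium from the past record and private randomness. Let $N$ count the snapshots after the first. A *null* is a process $\ell(Z_t)$, where $Z$ is any finite stationary reversible continuous-time chain, possibly reducible, and $\ell$ is any map into $\{1,\dots,n\}$. For $0<\alpha<1/2$, call a procedure *admissible* if it stops and rejects with probability at most $\alpha$ under each null and at least $1-\alpha$ under $Q$. Then $N^*(Q,\tau,\alpha)$ is the infimum of $\mathbb E_QN$ over admissible procedures, or $+\infty$ if there are none.

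Throughout we assume that, for some $\lambda>0$ and a suitable ordering of the states,

$$Qu=Q^\sharp u=-\lambda u,\qquad u_1<\dots<u_n. \tag{1}$$

Then $\langle u,\mathbf 1\rangle_\pi=0$, and $X=\{\mathbf 1,u\}^\perp$ is invariant under $Q$ and $Q^\sharp$. Put

$$\beta=\min\{-\operatorname{Re}z:z\in\operatorname{spec}(Q|_X)\}>0,\qquad S_t(i,j)=\pi_j\Big(1+e^{-\lambda t}\frac{u_iu_j}{\|u\|_\pi^2}\Big).$$

The *slow part* $S_t$ agrees with $e^{tQ}$ on $\mathbf 1$ and $u$ and vanishes on $X$. Hence

$$e^{tQ}=S_t+O(e^{-bt})\qquad\text{for each }b<\beta. \tag{2}$$

## 3. The comparator and its certificate

Write $\nabla_kf=f_{k+1}-f_k$ and $\sigma_k=\sum_{i\le k}\pi_iu_i$ for $1\le k<n$. Since $u$ is increasing with mean zero, $\sigma_k<0$. Petkov's comparator is the irreducible $\pi$-reversible birth–death generator $B$ with

$$\pi_kB_{k,k+1}=\pi_{k+1}B_{k+1,k}=c_k:=-\lambda\sigma_k/\nabla_ku>0.$$

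Summation by parts gives, for every $f$,

$$\langle f,-Bu\rangle_\pi=\sum_kc_k\nabla_kf\,\nabla_ku=-\lambda\sum_k\sigma_k\nabla_kf=\lambda\langle f,u\rangle_\pi. \tag{3}$$

Thus $Bu=-\lambda u$, and $B$ preserves $X$. Let $\gamma$ be the least eigenvalue of $-B$ on $X$ (called $\gamma^*$ in [8, Section 10]), with real eigenvector $w\in X$, $\|w\|_\pi=1$. Then

$$e^{tB}=S_t+O(e^{-\gamma t}). \tag{4}$$

**Lemma 3.1** (Petkov's certificate)**.** *There is a vector $\psi$ with $\langle\psi,u\rangle_\pi=\gamma/\lambda$ and*

$$(w_i-w_j)^2\le(\psi_i-\psi_j)(u_i-u_j)\qquad\text{for all }i,j. \tag{5}$$

*Moreover, $\gamma>\lambda$.*

*Proof.* Take $\nabla_k\psi=(\nabla_kw)^2/\nabla_ku$. Then (5) is Cauchy–Schwarz for the increments between $i$ and $j$, and (3) gives $\lambda\langle\psi,u\rangle_\pi=\sum_kc_k(\nabla_kw)^2=\gamma$. Inequality (5) is strict at $(1,n)$, since equality would put $w$ in $\operatorname{span}\{\mathbf 1,u\}$. Averaging (5) against $\pi_i\pi_j$ therefore gives $2<2\gamma/\lambda$. □

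## 4. The four-state generator

The example of [8] is

$$Q_4=\frac1{383160}\begin{pmatrix}-357728&295735&1126&60867\\160327&-767390&606361&702\\194566&238825&-759812&326421\\2835&232830&152325&-387990\end{pmatrix}.$$

It satisfies (1) with uniform $\pi$, $\lambda=1$ and $u=(-10,-1,2,9)^\top$. The edge rates of $B$ are $10/9$, $11/3$ and $9/7$, and

$$\det(xI+Q_4)=x(x-1)\Big[\Big(x-\frac{254}{103}\Big)^2+\frac{3887}{424360}\Big],$$

$$\det(xI+B)=x(x-1)\Big(x^2-\frac{701}{63}x+\frac{440}{21}\Big).$$

So $\gamma=(701-\sqrt{158761})/126<303/126<254/103=\beta$.

## 5. Approximation by weighted equilibrium pair laws

For $\tau\ge1$ set

$$m=\lceil\tau^3\rceil,\qquad s=\tau/m,\qquad L=\{0,\tau,\tau+s\},\qquad\delta=\tfrac14\pi_{\min}e^{-\gamma\tau}.$$

We regard triples $(J_t)_{t\in L}$ of $n\times n$ matrices as vectors in $\mathbb R^{3n^2}$, with the dot product and Euclidean norm $|\cdot|$. The *reference triple* $J^\circ$ consists of the symmetric matrices

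$$J^\circ_0=D_\pi,\qquad J^\circ_\tau=D_\pi S_\tau,\qquad J^\circ_{\tau+s}=D_\pi S_{\tau+s}.$$

Consider a null with stationary law $\mu$ and semigroup $P_t$, restricted to the support of $\mu$. Each $P_t$ is self-adjoint on $L^2(\mu)$ with spectrum in $[0,1]$. For a function $h\ge0$ on the hidden states and $t\ge0$, define the *weighted pair law*

$$J^h_t(i,j)=\sum_{\ell(x)=i,\ \ell(y)=j}\mu_xP_t(x,y)\,h_xh_y.$$

This matrix is symmetric with nonnegative entries; it need not have total mass one.

Let $\mathcal C$ be the set of triples $J^h=(J^h_t)_{t\in L}$ obtained from all nulls and all weights. It is a convex cone. Indeed, rescaling $h$ rescales the triple, and choosing between two nulls by a fair coin averages their triples.

**Lemma 5.1** (Distance to the cone)**.** *For all sufficiently large $\tau$, every $J^h\in\mathcal C$ satisfies $|J^h-J^\circ|\ge2\delta$.*

*Proof.* We may assume $|J^h-J^\circ|\le e^{-\gamma\tau}$. All error terms below are uniform in the null and in $h$. Since $s\sim\tau^{-2}$, exponentially small terms are smaller than every power of $s$.

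Identify a function $a$ of the label with $a\circ\ell$, and write

$$[a,a']_t=a^\top J^h_ta'=\langle ah,P_t(a'h)\rangle_\mu.$$

For fixed $a,a'$, the assumption at lag zero gives

$$[a,a']_0=\langle a,a'\rangle_\pi+O(s^2),\qquad\text{and so}\quad\|ah\|_\mu=O(1). \tag{6}$$

*The two slow modes.* Let $(v,\nu)$ be $(\mathbf 1,0)$ or $(u,\lambda)$. For $y\ge0$,

$$(1-y)^2\le(1-y)^2(1+2y+\dots+my^{m-1})=1-(m+1)y^m+my^{m+1}.$$

Applying this to the eigenvalues of $e^{\nu s}P_s$ yields

$$\|(I-e^{\nu s}P_s)(vh)\|_\mu^2\le[v,v]_0-(m+1)e^{\nu\tau}[v,v]_\tau+me^{\nu(\tau+s)}[v,v]_{\tau+s}.$$

The right side vanishes if $J^h$ is replaced by $J^\circ$, because $v^\top J^\circ_tv=e^{-\nu t}\|v\|_\pi^2$ for $t\in L$. It is therefore $O(me^{(\lambda-\gamma)\tau})$, which is $O(s^4)$ because $\gamma>\lambda$. Cauchy–Schwarz and (6) now give, for fixed $a$,

$$[a,v]_s=e^{-\nu s}\langle a,v\rangle_\pi+O(s^2). \tag{7}$$

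*The mode $w$.* Sum (5) against the symmetric nonnegative matrix $J^h_s$, expand, and use (7):

$$\begin{aligned}[w,w]_s&\ge[\psi,u]_s+[w^2-\psi u,\mathbf 1]_s\\&=e^{-\lambda s}\frac\gamma\lambda+1-\frac\gamma\lambda+O(s^2)=1-\gamma s+O(s^2).\end{aligned}$$

We have $P_\tau=P_s^m$, $[w,w]_0=1+O(s^2)$ and $ms^2\le1/\tau$. Jensen's inequality for the spectral measure of $P_s$ at $wh$ thus gives

$$[w,w]_\tau\ge[w,w]_0\Big(\frac{[w,w]_s}{[w,w]_0}\Big)^m\ge(1-o(1))e^{-\gamma\tau}.$$

On the other hand $S_\tau w=0$, so

$$[w,w]_\tau=w^\top(J^h_\tau-J^\circ_\tau)w\le|J^h-J^\circ|\sum_iw_i^2\le|J^h-J^\circ|/\pi_{\min}.$$

Hence $|J^h-J^\circ|\ge(4-o(1))\delta$. □

## 6. Empirical pair laws under the null

Take an initial snapshot $Y_0$ and perform $M$ rounds. In round $k$, draw $t_k$ uniformly from $L$, independently of everything else. If $t_k>0$, wait $t_k$ and take a snapshot $Y_k$. If $t_k=0$, take no snapshot and put $Y_k=Y_{k-1}$. Actual snapshots are thus at least $\tau$ apart. Define

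$$\widehat J_t(i,j)=\frac3M\,\#\{k\le M:(t_k,Y_{k-1},Y_k)=(t,i,j)\},\qquad t\in L.$$

**Lemma 6.1** (False alarms)**.** *If $J^\circ$ has distance at least $2\delta$ from $\mathcal C$, then under every null*

$$\Pr\{|\widehat J-J^\circ|\le\delta\}\le e^{-M\delta^2/36}.$$

*Proof.* Let $J^*$ be the point of the closed convex cone $\overline{\mathcal C}$ nearest to $J^\circ$, and put $g=(J^\circ-J^*)/|J^\circ-J^*|$. Each $g_t$ is symmetric with entries in $[-1,1]$. We have $g\cdot(J-J^*)\le0$ for $J\in\overline{\mathcal C}$, and the choices $J=0,2J^*$ show that $g\cdot J^*=0$. Therefore

$$g\cdot J\le0\quad(J\in\mathcal C),\qquad g\cdot J^\circ\ge2\delta.$$

Fix a null and $0\le\theta\le1$, and set

$$T(x,y)=\frac13\sum_{t\in L}P_t(x,y)\,e^{\theta g_t(\ell(x),\ell(y))}.$$

This matrix is self-adjoint on $L^2(\mu)$, and $|\langle f,Tf\rangle_\mu|\le\langle|f|,T|f|\rangle_\mu$ because its entries are nonnegative. So $\|T\|=\langle h,Th\rangle_\mu$ for some unit vector $h\ge0$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

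$$\|T\|=\frac13\sum_{t,i,j}J^h_t(i,j)e^{\theta g_t(i,j)}\le\frac{1+\theta^2}3\sum_{t\in L}\langle h,P_th\rangle_\mu+\frac\theta3\,g\cdot J^h\le1+\theta^2.$$

Let $G=\sum_kg_{t_k}(Y_{k-1},Y_k)=\frac M3\,g\cdot\widehat J$. The Markov property of the hidden chain gives

$$\mathbb Ee^{\theta G}=\langle\mathbf 1,T^M\mathbf 1\rangle_\mu\le e^{M\theta^2}.$$

If $|\widehat J-J^\circ|\le\delta$, then $G\ge M\delta/3$. Markov's inequality with $\theta=\delta/6$ completes the proof. □

## 7. The matched order

Put $\kappa_\alpha=(1-2\alpha)\log\frac{1-\alpha}\alpha$. For $\alpha\le1/4$ one has $\kappa_\alpha\ge\frac14\log(1/\alpha)$.

**Theorem 7.1** (Observation cost)**.** *Let $Q$ satisfy (1), and let $0<\alpha<1/2$.*

(i) *If $\gamma<\beta$, there are $C$ and $\tau_0$, independent of $\alpha$, such that*

$$C^{-1}\kappa_\alpha e^{2\gamma\tau}\le N^*(Q,\tau,\alpha)\le Ce^{2\gamma\tau}\log(1/\alpha)\qquad(\tau\ge\tau_0).$$

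*A test with deterministic $N$ achieves the upper bound. In particular, $\tau^{-1}\log N^*\to2\gamma$. This applies to $Q_4$, with $\gamma=(701-\sqrt{158761})/126$.*

(ii) *Whether or not $\gamma<\beta$, one has $\liminf_{\tau\to\infty}\tau^{-1}\log N^*\ge2\min\{\beta,\gamma\}$.*

(iii) *If $Q$ is normal in $L^2(\pi)$, then $\gamma\ge\beta$. If $Q$ is reversible, then also $N^*=+\infty$.*

7.1. **Upper bound: comparing pair frequencies.** Assume $\gamma<\beta$. Run the scheme of Section 6 with

$$M=\big\lceil7200\,n^2\delta^{-2}\log(6n^2/\alpha)\big\rceil\le Ce^{2\gamma\tau}\log(1/\alpha),$$

and *reject equilibrium when $|\widehat J-J^\circ|\le\delta$*. Appending unused snapshots makes $N=M$ exactly. For large $\tau$, Lemmas 5.1 and 6.1 bound the false-alarm probability by $\alpha$.

It remains to bound the error under $Q$, for which we use the standard Poisson-equation argument (as in [6]). The sequence $(Y_k)$ is a stationary Markov chain with kernel $K=\frac13\sum_{t\in L}e^{tQ}$, and $\mathbb E_Q\widehat J_t=D_\pi e^{tQ}$. By (2) with $b\in(\gamma,\beta)$, for large $\tau$,

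$$|\mathbb E_Q\widehat J-J^\circ|\le\delta/2,\qquad K(i,j)\ge\pi_j/2.$$

By the first bound, failure to reject forces one of the $3n^2$ counts defining $\widehat J$ to differ from its mean by more than $M\delta/(6\sqrt3\,n)>M\delta/(11n)$. By the second, $\|Kf\|_\infty\le\frac12\|f\|_\infty$ whenever $f$ has $\pi$-mean zero.

Fix one count. Let $\chi_k$ be its centred indicator in round $k$, and put $f(i)=\mathbb E_Q[\chi_1\mid Y_0=i]$. Then $\varphi=\sum_{r\ge0}K^rf$ satisfies $\|\varphi\|_\infty\le2$ and $\varphi-K\varphi=f$. Consequently

$$\xi_k=\chi_k+\varphi(Y_k)-\varphi(Y_{k-1})$$

are martingale differences with $|\xi_k|\le5$ and $|\sum_k\xi_k-\sum_k\chi_k|\le4$. For such differences the Azuma–Hoeffding inequality [3] states that $\Pr\{|\sum_{k\le M}\xi_k|\ge x\}\le2e^{-x^2/(50M)}$. Our choice of $M$ ensures $M\delta/(11n)-4\ge M\delta/(12n)$. A union bound over the counts gives

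$$\Pr_Q\{\text{no rejection}\}\le6n^2e^{-M\delta^2/(7200n^2)}\le\alpha.$$

7.2. **Lower bound: relative entropy against $B$.** This is the argument of [1, 8]. Fix $0<b<\beta$ with $b\le\gamma$. For large $\tau$ and all $t\ge\tau$, (2) and (4) give $e^{tB}(i,j)\ge\pi_j/2$ and $e^{tQ}-e^{tB}=O(e^{-b\tau})$. Bounding relative entropy by the chi-square divergence,

$$D_{\mathrm{KL}}\big(e^{tQ}(i,\cdot)\,\|\,e^{tB}(i,\cdot)\big)\le C_be^{-2b\tau}.$$

Take an admissible procedure, and truncate its record, including its private randomness, after $N\wedge r$ transitions. The initial law and the observer's rules are the same under $Q$ and $B$. By the chain rule, the relative entropy between the two laws of the truncated record is at most $C_be^{-2b\tau}\mathbb E_QN$.

Apply data processing to the event $\{N\le r,\ \text{reject}\}$ and let $r\to\infty$. Its probability tends to a limit at least $1-\alpha$ under $Q$, and at most $\alpha$ under $B$, which is a null. Binary relative entropy is lower semicontinuous and is at least $\kappa_\alpha$ at such a pair. Hence

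$$\mathbb E_QN\ge C_b^{-1}\kappa_\alpha e^{2b\tau}. \tag{8}$$

*Proof of Theorem 7.1.* Part (i) follows from Section 7.1 and (8) with $b=\gamma$; Section 4 checks its hypotheses for $Q_4$. For (ii), let $b\uparrow\min\{\beta,\gamma\}$ in (8).

For (iii), sum (5) against $\pi_iQ_{ij}\ge0$ over $i\ne j$. Stationarity and (1) give

$$2\langle w,-Qw\rangle_\pi\le-\langle\psi,(Q+Q^\sharp)u\rangle_\pi=2\gamma.$$

If $Q$ is normal, $Q|_X$ has an orthonormal complex eigenbasis, so the left side is at least $2\beta$. A reversible $Q$ is normal and is itself a null, so no procedure is admissible. □

*Remark* 7.2. The test depends on $Q$ only through $(\pi,u,\lambda)$. Part (i) therefore holds uniformly, with one test, over any family that shares these data and satisfies (2) uniformly for some $b>\gamma$. That condition is verified in [8, Section 8] for a four-parameter box around $Q_4$.

## 8. Relation to prior work

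The exponent $2\gamma$ is Petkov's result [8], as are $Q_4$, the comparator and the certificate (5). Lemma 5.1 adapts the reasoning of his pair-approximation theorem [8, Theorem 5.1]: transfer the slow mode to a short unobserved lag, apply the certificate there, and use Jensen's inequality. The lags $\tau,\tau+s$ appear in [8, Section 10], and our polynomial is the function $G_{1/m}(y^m)$ of that section. Tilted transfer operators are used for this problem in both [1] and [8].

What is added here is the weighted cone with its zero lag. In [8] the mean inequality is established for unweighted stationary pair laws, so the Perron vector must first be converted into a new stationary null. Here it is already an allowed weight. This replaces the explicit scores and Lemmas 6.1, 6.2 and 10.3 of [8]. The separating functional $g$ has no closed form, but the test never uses it. Averaging (5) replaces the stochastic-monotonicity proof of $\gamma>\lambda$ in [8, Lemma 10.2]. Letting $s$ shrink with $\tau$ removes the $\varepsilon$ from the upper bound.

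The general devices have precedents. Weights $h_xh_y$ are familiar from the Donsker–Varadhan theory of reversible processes [4], and tests built from nearest points of convex sets are developed in [7]. A zero lag makes the sampled chain lazy, a device studied for testing in [5]. Aznagulov [2, Theorem D] uses a different equilibrium cone, that of completely monotone sojourn densities, to bound entropy production uniformly in the hidden dimension.

## AI assistance disclosure

This note was written by Claude, an AI system made by Anthropic. It has not been refereed or checked by computer.
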